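\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbR}{\mathbb{R}}
\newtheorem{Theorem}{Theorem}

\title{\LARGE \bf A Short Proof of the Greedy Bounds in\\ Finite-Horizon String Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the maximization of a function over strings of length at most $K$. Liu, Chong, and Pezeshki showed that if the function is $K$-submodular and $K$-GO-concave, then the greedy strategy attains at least the fraction $1-(1-1/K)^K$ of the optimal value, and at least $(1/\eta)(1-(1-\eta/K)^K)$ if the curvature is $\eta$. We obtain both bounds, and their exponential forms, from a single one-paragraph argument. It combines two known ideas and needs no separate first stage, no geometric series, and no limit in $K$. We also show that none of the inequalities defining $K$-GO-concavity can be left out, and we settle the two original example applications by direct calculation.
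\end{abstract}

\section{Introduction}

Many tasks in control, sensing, and scheduling call for a fixed number of decisions whose value depends on the order in which they are made. To model such a task, take a set $\bbA$ of actions, the set $\bbA^*$ of finite strings over $\bbA$ (the empty string $\varnothing$ included), an objective $f:\bbA^*\to\bbR$, and a horizon $K$. The problem is to
\begin{align}
\text{maximize } & f(M) \nonumber\\
\text{subject to } & M\in\bbA^*,\ |M|\leq K,
\label{eq:problem}
\end{align}
where $|M|$ is the length of $M$.

The number of feasible strings is exponential in $K$, so an exact solution is usually out of reach. The \emph{greedy strategy} is a cheap substitute: it builds a string by repeatedly appending an action that raises $f$ the most. One then wants to know what fraction of the optimal value it is sure to collect.

For monotone submodular set functions, Nemhauser \emph{et al.}~\cite{NWF} proved that this fraction is $1-(1-1/K)^K$, and Conforti and Cornu\'ejols~\cite{CC} refined it by means of curvature. Versions for strings are due to Streeter and Golovin~\cite{SG}, Alaei \emph{et al.}~\cite{AMM}, and Zhang \emph{et al.}~\cite{ZCPM}, under hypotheses that constrain $f$ beyond the horizon. Liu, Chong, and Pezeshki~\cite{LCP} obtained bounds of the same form from hypotheses on feasible strings alone (see also the survey~\cite{survey}).

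In this paper, we give a proof of the two theorems of \cite{LCP} that is shorter and has fewer steps than the earlier proofs known to us. It is not a new method: both of its ideas are standard, and we credit them in Section~\ref{sc:II}. The saving comes from writing the hypothesis of \cite{LCP} as a comparison between an average gain and a remaining gap. In that form, one argument handles every stage and both theorems. Section~\ref{sc:III} contains the proof, and Section~\ref{sc:IV} treats the applications considered in \cite{LCP}.

\section{Review of Related Work}\label{sc:II}

This section fixes the notation, states the theorems of \cite{LCP}, and describes their existing proofs.

\subsection{Strings and Curvature}

We write $M\oplus N$ for the string $M$ followed by the string $N$, and we call $M$ a \emph{prefix} of $M\oplus N$. The \emph{gain} of an action $a$ at $M$ is $f(M\oplus(a))-f(M)$. The following terms are those of \cite{LCP}.
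\begin{itemize}
\item[i.] $f$ is \emph{$K$-monotone} if $f(M\oplus N)\geq f(M)$ whenever $|M|+|N|\leq K$.
\item[ii.] $f$ is \emph{$K$-diminishing} if every action gains at least as much at $M$ as at $N$ whenever $M$ is a prefix of $N$ and $|N|\leq K-1$.
\item[iii.] $f$ is \emph{$K$-submodular} if i and ii both hold.
\end{itemize}

A string $G_K=(g_1,\ldots,g_K)$ is a \emph{greedy strategy} if each $g_{i+1}$ has maximum gain at $G_i=(g_1,\ldots,g_i)$, where $G_0=\varnothing$ and ties are broken arbitrarily. An \emph{optimal strategy} is a solution of \eqref{eq:problem}. For $K$-monotone $f$ it can be padded to length $K$, and we write it as $O_K=(o_1,\ldots,o_K)$. Fix one strategy of each kind, and put
\[
H_i=(g_1,\ldots,g_i,o_{i+1},\ldots,o_K),
\]
so that $H_0=O_K$. This string is denoted $G_i\oplus\bar O_{K-i}$ in \cite{LCP}.

The function $f$ is \emph{$K$-GO-concave} if, for $1\leq i\leq K-1$,
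\begin{equation}\label{eq:GO}
f(H_i)\geq \frac{i}{K}f(G_i)+\left(1-\frac{i}{K}\right)f(O_K).
\end{equation}
For $K\geq2$, its \emph{curvature} is
\begin{equation}\label{eq:eta}
\eta=\max_{1\leq i\leq K-1}
\frac{(K-i)f(O_K)-K\bigl(f(H_i)-f(G_i)\bigr)}{(K-i)f(G_i)}.
\end{equation}

Throughout, $f(\varnothing)=0$ and $f(O_K)>0$. Both conventions are implicit in \cite{LCP}. The first is the usual normalization. The second excludes only those $K$-monotone functions that vanish on every feasible string.

\subsection{Bounds for the Greedy Strategy}

The results to be proved are Theorems 3 and 4 of \cite{LCP}.

\begin{Theorem}\label{thm:plain}
For $K$-submodular and $K$-GO-concave $f$,
\[
\frac{f(G_K)}{f(O_K)}\geq 1-\left(1-\frac1K\right)^K>1-e^{-1}.
\]
\end{Theorem}

\begin{Theorem}\label{thm:curv}
For $K$-submodular and $K$-GO-concave $f$ with curvature $\eta\in(0,1]$,
\[
\frac{f(G_K)}{f(O_K)}\geq \frac1\eta\left(1-\left(1-\frac\eta K\right)^K\right)>\frac{1-e^{-\eta}}{\eta}.
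\]
\end{Theorem}

The proof of Theorem~\ref{thm:plain} in \cite{LCP} starts with a separate estimate of $f(G_1)$. At each later stage, it adds up $K-i$ diminishing-return inequalities and $K-i$ greedy comparisons. It then expands an inhomogeneous recurrence into a geometric series, and reaches the exponential form through monotone convergence in $K$. The recurrence is derived and solved a second time for Theorem~\ref{thm:curv}. The later generalization in \cite[Theorem~1]{ADP} also uses the separate first stage, the summed inequalities, and the expanded recurrence. Van Over \emph{et al.}~\cite{VLCP} give a very short proof of a different bound. For problem \eqref{eq:problem} it reads $f(O_K)\leq Kf(G_1)$, which by itself guarantees only the fraction $1/K$.

We borrow two ideas. The first is to select from a block of actions one whose gain is at least the average. Zhang \emph{et al.} do this in the proof of \cite[Theorem~1]{ZCPM}, with all of $O_K$ as the block, and a similar comparison appears in \cite{AMM}. The second is to follow the remaining gap instead of the accumulated value, as in the textbook proof of the bound of \cite{NWF} (see, e.g., \cite{KG}). No result from these works is assumed below.

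\section{Main Results}\label{sc:III}

For a real number $c$, define the \emph{gap} after $i$ stages by
\[
r_i=f(O_K)-c\,f(G_i),
\]
and consider the condition
\begin{equation}\label{eq:avg}
\frac{f(H_i)-f(G_i)}{K-i}\geq\frac{r_i}{K},\qquad 0\leq i\leq K-1.
\end{equation}
At $i=0$ both sides equal $f(O_K)/K$. For $c=1$, the other inequalities are \eqref{eq:GO} rearranged. Solving them for $c$ gives $c\geq\eta$. Theorems~\ref{thm:plain} and~\ref{thm:curv} are therefore the cases $c=1$ and $c=\eta$ of the following statement.

\begin{Theorem}\label{thm:main}
If $f$ is $K$-diminishing and \eqref{eq:avg} holds for some $c\in(0,K]$, then
\[
\frac{f(G_K)}{f(O_K)}\geq \frac1c\left(1-\left(1-\frac cK\right)^K\right)>\frac{1-e^{-c}}{c}.
\]
\end{Theorem}

\begin{proof}
The left side of \eqref{eq:avg} is the average gain of the last $K-i$ actions of $H_i$, so one of them gains at least $r_i/K$ where it stands. Since $f$ is $K$-diminishing, that action gains no less at the prefix $G_i$, and the greedy action does at least as well. Thus
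\begin{equation}\label{eq:step}
f(G_{i+1})-f(G_i)\geq r_i/K,
\end{equation}
that is, $r_{i+1}\leq(1-c/K)\,r_i$. As $0\leq 1-c/K<e^{-c/K}$,
\[
1-c\,\frac{f(G_K)}{f(O_K)}=\frac{r_K}{r_0}\leq\left(1-\frac cK\right)^K<e^{-c},
\]
which is the claim.
\end{proof}

This completes the proof of Theorems~\ref{thm:plain} and~\ref{thm:curv}. One might hope to shorten it further by using \eqref{eq:GO} at only some of the stages. The next result shows that no stage can be discarded. Its first part is a string counterpart of the tight examples for sets in \cite{NWF} and \cite{CC}; tightness for a related curvature is reported in \cite{ADP}.

\begin{Theorem}\label{thm:tight}
Let $K\geq2$. Each of the following occurs for some $K$-submodular $f$ on two actions and some choice of $G_K$ and $O_K$.
\begin{itemize}
\item[(a)] Given $c\in(0,1]$: $f$ is $K$-GO-concave, $\eta=c$, and the first inequality of Theorem~\ref{thm:curv} is an equality.
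\item[(b)] Given $m\in\{1,\ldots,K-1\}$: inequality \eqref{eq:GO} holds for all $i\neq m$, but the first inequality of Theorem~\ref{thm:plain} fails.
\end{itemize}
\end{Theorem}

\begin{proof}
Take $\bbA=\{a,b\}$ and numbers $1=d_0\geq d_1\geq\cdots\geq0$. Define $f$ by letting both actions gain $d_n$ at every string that contains exactly $n$ copies of $a$. Then $f$ is $K$-submodular, $G_K=(a,\ldots,a)$ is greedy, and $O_K=(b,\ldots,b)$ is optimal. We have $r_0=K$ and $r_{i+1}=r_i-cd_i$, and the left side of \eqref{eq:avg} equals $d_i$.

For (a), choose $d_i=(1-c/K)^i$, so that $r_i=Kd_i$. Every inequality in \eqref{eq:avg} is then an equality. Hence $\eta=c\leq1$, so $f$ is $K$-GO-concave, and $r_K/r_0=(1-c/K)^K$.

For (b), let $c=1$ and choose recursively $d_i=r_i/K$ for $i\neq m$ and $d_m=r_m/(K+1)$. The $r_i$ are positive and decreasing, and $d_{m+1}=d_m$, so the $d_i$ are nonincreasing. Condition \eqref{eq:avg} holds for every $i\neq m$, yet
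\[
\frac{r_K}{r_0}=\left(1-\frac1K\right)^{K-1}\frac{K}{K+1}>\left(1-\frac1K\right)^K.
\]
\end{proof}

\emph{Remarks}

Let $f$ be $K$-submodular and $K\geq2$. The derivation of \eqref{eq:step} from the $i$th inequality in \eqref{eq:avg} is valid for every real $c$, which settles the boundary cases.
\begin{itemize}
\item Taking $i=0$ gives $f(G_1)\geq f(O_K)/K$. By $K$-monotonicity, $f(G_i)\geq f(O_K)/K>0$ for $1\leq i\leq K$, so the denominators in \eqref{eq:eta} are positive.
\item If $\eta=0$, then \eqref{eq:step} with $c=\eta$ says that each greedy action gains at least $f(O_K)/K$. The greedy strategy is then optimal, in agreement with the limit of the bound as $\eta\to0$. If $\eta<0$, the same reasoning gives $f(G_K)>f(O_K)$, so this case cannot occur.
\item Since $f(H_i)\geq f(G_i)$, each ratio in \eqref{eq:eta} is at most $f(O_K)/f(G_i)\leq K$. Theorem~\ref{thm:main} thus gives the bound of Theorem~\ref{thm:curv} for every $\eta>0$, without $K$-GO-concavity. That hypothesis is also absent from \cite[Theorem~1]{ADP}, where the curvature involves a maximum over all strings of length $K$.
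\end{itemize}

\section{Applications}\label{sc:IV}

In \cite{LCP}, the factor $1-(1-1/K)^K$ is established for two examples by checking $K$-submodularity and $K$-GO-concavity. In both, a direct calculation is shorter and needs less.

\subsection{Task Assignment Problem}

In this problem, which comes from \cite{SG}, there are $n$ subtasks. If agent $a$ is employed at stage $j$, it completes subtask $s$ with probability $p_s^j(a)\geq L$. The expected fraction of completed subtasks is
\[
f((a_1,\ldots,a_k))=1-\frac1n\sum_{s=1}^n\prod_{j=1}^k\bigl(1-p_s^j(a_j)\bigr).
\]
The sufficient condition in \cite{LCP}, worked out for $n=1$, is $L\geq1/2$.

Here we follow the gap $1-f$. Any action multiplies each of the $n$ products by at most $1-L$, so $1-f(G_K)\leq(1-L)^K$. Because $f(O_K)\leq1$,
\[
f(G_K)\geq\bigl(1-(1-L)^K\bigr)f(O_K).
\]
Hence $L\geq1/K$ is enough, for every $n$.

\subsection{Adaptive Measurement Problem}

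A signal $x\sim\mathcal N(0,I)$ in $\bbR^2$ is observed at stage $j$ through the matrix $\mathrm{Diag}(\sqrt{t_j},\sqrt{1-t_j})$, with $t_j\in[1/2,1]$, in independent Gaussian noise of covariance $\sigma_j^2I$. The information gained from the first $k$ observations is
\[
f((t_1,\ldots,t_k))=\tfrac12\log(u_kv_k),
\]
where
\[
u_k=1+\sum_{j=1}^k\frac{t_j}{\sigma_j^2},\qquad
v_k=1+\sum_{j=1}^k\frac{1-t_j}{\sigma_j^2}.
\]
The sufficient condition in \cite{LCP} is that the variances $\sigma_j^2$ be nondecreasing.

The sum $u_k+v_k$ does not depend on the actions. The product is therefore largest when $u_k=v_k$, which happens exactly when $t_1=\cdots=t_k=1/2$. So the greedy strategy chooses $1/2$ at every stage, and each $G_k$ is the best string of length $k$. Since $f(G_k)$ increases with $k$, the greedy strategy is optimal for all positive variances.

\section{Conclusion}\label{sc:V}

We have reproved the bounds of \cite{LCP} at full strength. Both $K$-GO-concavity and the curvature compare the average gain along the tail of $H_i$ with the current gap. Each greedy action matches that average, so the gap shrinks by a fixed factor at every stage. A two-action example shows that the resulting bounds are attained and that every inequality in the definition of $K$-GO-concavity is needed.

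\end{document}
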